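# Effective shadow dimension under a sampling budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhao, Xia and Wang attached two quantities to a noisy quantum channel: the dimension of the space of recoverable observables, and the sampling cost of recovering each one. We ask how much of this dimension is available within a given cost. We measure dimension in Kolmogorov's sense, at any fixed relative precision, and allow no encoding. For $n$ uses of a channel on a $d$-dimensional system and cost $2^{nr}$, we bound the exponent of the dimension by a single-letter formula. The bound is exact for every $r>0$ when the entanglement-assisted capacity satisfies $C_E\ge\log d$, and for every channel when $r$ exceeds a critical value. The threshold $\log d$ cannot be lowered for qubits, and every channel meets it once a noiseless system of the same size is added. The formula interpolates between $C_E$ and the logarithm of the rank of the channel. When $C_E>\log d$, polynomial cost already gives dimension $2^{nC_E+o(n)}$.

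## 1 Introduction

### 1.1 Background

Error mitigation trades samples for accuracy. Given copies of a noisy state $\mathcal N(\rho)$, one applies randomly chosen channels $\mathcal D_j$, measures an observable $O$, and combines the outcomes with real weights $c_j$ [2]. The estimate of $\operatorname{Tr}[\rho O]$ is unbiased for all $\rho$ when
$$\sum_j c_j\,\mathcal N^\dagger\circ\mathcal D_j^\dagger(O)=O. \tag{1}$$
Zhao, Zhao, Xia and Wang [1] proved that (1) is solvable exactly when $O$ lies in the image of $\mathcal N^\dagger$. The dimension of this image is their *effective shadow dimension* $d_{\rm s}(\mathcal N)$, and $\zeta(\mathcal N)=\log(d^2/d_{\rm s}(\mathcal N))$ is their *shadow destructivity*. Their *retrieving cost* $\gamma_O(\mathcal N)$ is the least value of $\sum_j|c_j|$ in (1). Its square is the sampling overhead.

The dimension takes no account of the cost. Weak depolarizing noise on $n$ qubits has the full dimension $4^n$, although most Pauli strings are exponentially expensive. Ref. [1] suggests looking for a measure that combines the two quantities. We approach this through two counting questions:

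1. *How many independent expectation values of $n$ noisy systems can be retrieved at cost at most $\gamma$?*
2. *What replaces the shadow destructivity when the cost must be polynomial in $n$?*

Several neighbouring problems have been studied. Shadow simulation [3] trades sampling cost against the size of an encoded system, all of whose observables must be recovered. Ibarrondo and Sanz [4] relate trace-distance contraction to Gelfand numbers and other $s$-numbers of a channel.

The closest results concern identification. Hayden and Winter [5] achieved the rate $C_E$ for quantum identification over low-noise channels. Singh [6, 7] used Gaussian widths to prove that $C_E$ bounds the classical identification capacity, and showed that the bound can be strict. These results describe the channel at constant resolution. A budget of $2^{nr}$ resolves signals of size $2^{-nr}$, which $C_E$ does not control.

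### 1.2 Contributions

We define $d_{\rm s}(\mathcal N,\gamma)$ as the least dimension of a space that approximates every observable of cost at most $\gamma$. Theorem 2 determines its exponent for $\mathcal N^{\otimes n}$ at every positive cost rate when $C_E\ge\log d$, and above a critical cost rate for all channels. With an added noiseless system, Corollary 11 gives the whole trade-off for every channel. The low-cost endpoint is the counterpart, for unbiased retrieval without encoding, of the results in [5, 7]. To our knowledge the rest of the curve has not been determined before.

The exponent is the Legendre transform of a family $\Phi_q$. For $q\le2$ this family uses weighted singular values of the transfer matrix, as in quantum maximal correlation [8]. For $q\ge2$ it uses a weighted Choi matrix, as in [9, 10]. One might expect the second branch to be the sandwiched Rényi information, which governs entanglement-assisted communication above capacity [10, 11]. Remark 2 shows that the two can differ by an unbounded amount.

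### 1.3 Preliminaries

Throughout, $\mathcal N$ is a channel with input and output dimension $d$, $\mathcal M=\mathcal N^{\otimes n}$, and $D=d^n$. Logarithms are binary. We write $\|\cdot\|$ for the operator norm, $\operatorname{dist}$ for the distance in that norm, and $\|\cdot\|_s$ for Schatten (quasi-)norms. The Euclidean norm of a vector is $|x|$, and $\langle X,Y\rangle=\operatorname{Tr}[X^\dagger Y]$.

A linear map $\mathcal T$ has the transfer matrix $M_{\mathcal T}$, which is its matrix in the basis $|i\rangle\langle j|\leftrightarrow|i\rangle|j\rangle$. Its Choi matrix is $J_{\mathcal T}=\sum_{ij}|i\rangle\langle j|\otimes\mathcal T(|i\rangle\langle j|)$. These matrices have the same entries, and we put $\langle\mathcal T,\mathcal T'\rangle=\langle J_{\mathcal T},J_{\mathcal T'}\rangle$. With $H$ the von Neumann entropy, the entanglement-assisted capacity [12] is
$$C_E=\max_\rho\{H(\rho)+H(\mathcal N(\rho))-H(\chi_\rho)\},$$
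where $\chi_\rho$ is the Choi matrix of $X\mapsto\mathcal N(\rho^{1/2}X\rho^{1/2})$.

The letter $C$ denotes absolute constants. The notation $a\lesssim b$ means $a\le(n+1)^cb$, where $c$ depends only on $d$ and on the parameters $q,\varepsilon$ introduced below. We use five known facts.

* **(F1)** [13, Sec. 4.1] Let $G=\sum_ig_iY_i$, with $m_1\times m_2$ matrices $Y_i$ and independent standard Gaussians $g_i$. Then $\mathbb E\|G\|^2\le C\log(m_1+m_2)\max\{\|\mathbb EGG^\dagger\|,\|\mathbb EG^\dagger G\|\}$.
* **(F2)** [14] Let $u$ be a linear map from a real Euclidean space to a normed space, and let $g$ be a standard Gaussian vector. For each integer $k\ge1$, some subspace $V$ of dimension at most $k$ satisfies $\operatorname{dist}(ux,V)\le Ck^{-1/2}|x|\,\mathbb E\|ug\|$ for all $x$.
* **(F3)** [15, Lemma 1] There is a permutation-invariant state $\omega>0$ on $(\mathbb C^d)^{\otimes n}$, with at most $(n+1)^d$ distinct eigenvalues, such that every permutation-invariant state is at most $(n+1)^{d^2}\omega$.
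* **(F4)** [16, Theorem 1.1] For any matrix $K$ and $s>0$, consider $(A,B)\mapsto\|A^aKB^b\|_s^s$ on positive definite pairs. It is jointly concave if $a,b\in[0,\frac12]$ and $s(a+b)\le1$. It is jointly convex if $a,b\in[-\frac12,0]$.
* **(F5)** [10] Put $A=\rho^{1/(2\alpha)}\otimes\sigma^{(1-\alpha)/(2\alpha)}$ for states $\rho,\sigma$. The sandwiched Rényi information $\widetilde I_\alpha=\frac{\alpha}{\alpha-1}\log\inf_{\sigma>0}\max_\rho\|AJ_{\mathcal N}A\|_\alpha$ tends to $C_E$ as $\alpha\downarrow1$.

## 2 Main Results

### 2.1 A Trade-off Between Dimension and Cost

Fix $\varepsilon\in(0,1)$. None of the exponents below depends on it. For $\gamma\ge1$, call $O$ *affordable* if $\gamma_O(\mathcal N)\le\gamma$, and define
$$d_{\rm s}(\mathcal N,\gamma)=\min\{\dim V:\ \operatorname{dist}(O,V)\le\varepsilon\|O\|\text{ for every affordable }O\},$$
where $V$ ranges over real spaces of Hermitian operators. This is the least number of expectation values whose linear combinations predict every affordable one, in every state, to within $\varepsilon\|O\|$. It is at least $1$, because $I$ is affordable.

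A space of larger dimension than $V$ contains a unit vector at distance $1$ from $V$ [17, Ch. II]. Hence any space consisting of affordable observables has dimension at most $d_{\rm s}(\mathcal N,\gamma)$. For the same reason, allowing all finite costs gives back $d_{\rm s}(\mathcal N)$.

**Lemma 1.** *If $\gamma_O(\mathcal N)\le\gamma$, then $O=\mathcal N^\dagger(Q)$ for a Hermitian $Q$ with $\|Q\|\le\gamma\|O\|$. The converse holds if $O\ne0$ has both $\pm\|O\|$ as eigenvalues.*

**Proof.** For the first claim, take $Q=\sum_jc_j\mathcal D_j^\dagger(O)$. For the converse, let $\mathcal D$ measure $(I\pm Q/\|Q\|)/2$ and prepare an eigenvector of $O$ with eigenvalue $\pm\|O\|$. Then $(\|Q\|/\|O\|)\,\mathcal D^\dagger(O)=Q$. ∎

For $q>0$, put $\bar q=\max\{q,2\}$ and
$$\|\mathcal T\|_{[q]}=\begin{cases}\|M_{\mathcal T}\|_s\ \text{ with } s=q,& q\le2,\\ \|J_{\mathcal T}\|_s\ \text{ with } s=q/(q-1),& q>2.\end{cases} \tag{2}$$
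Given $\theta\in[0,1]$, input states $\rho_1,\rho_2$ and output states $\sigma_1,\sigma_2>0$, set
$$\mathcal Z(X)=\sigma_1^{-\theta/\bar q}\;\mathcal N\big(\rho_1^{1/2-1/\bar q}\,X\,\rho_2^{1/2}\big)\;\sigma_2^{-(1-\theta)/\bar q}.$$
We call the four states *weights*, and a zeroth power means $I$. Define
$$\Phi_{q,\theta}=q\log\inf_{\sigma_1,\sigma_2}\max_{\rho_1,\rho_2}\|\mathcal Z\|_{[q]},\qquad \Phi_q=\inf_{\theta}\Phi_{q,\theta},$$
$$R(r)=\inf_{q>0}\{qr+\Phi_q\},\qquad r_c=\inf_{0<q<2}\frac{\Phi_q-\Phi_2}{2-q}.$$
If $\rho_1=\rho_2=\psi$ is pure, Hölder's inequality gives $\|\mathcal Z\|_{[q]}\ge\|\mathcal Z(\psi)\|_{\bar q/(\bar q-1)}\ge\|\mathcal N(\psi)\|_1=1$. Thus $\Phi_q\ge0$.

**Theorem 2** (Dimension–cost trade-off). *Let $\mathcal N$ be a channel on a $d$-dimensional system.*

*(a) For all $q>0$, $n\ge1$ and $\gamma\ge1$, we have $d_{\rm s}(\mathcal N^{\otimes n},\gamma)\lesssim\gamma^q\,2^{n\Phi_q}$.*

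*(b) Let $r>0$. If $C_E\ge\log d$, or if $r>r_c$, then*
$$\lim_{n\to\infty}\frac1n\log d_{\rm s}(\mathcal N^{\otimes n},2^{nr})=R(r).$$

*(c) If $C_E>\log d$, there is a constant $c$ such that $\frac1n\log d_{\rm s}(\mathcal N^{\otimes n},\gamma_n)\to C_E$ whenever $n^c\le\gamma_n\le2^{o(n)}$.*

For the upper bound, we cut the channel into polynomially many blocks and truncate their singular values. For the lower bound, we build a bounded random observable that the noise is extremely unlikely to make small, and show that this forces a large dimension. Both directions use the following properties of the weights.

Let $Z$ be the matrix of $\mathcal Z$ appearing in (2). Each weight, or its transpose, acts on one tensor factor of $Z$ from the left or from the right. For $Z\ne0$, the *marginal* of a weight is the reduced state on that factor of $|Z^\dagger|^s/\|Z\|_s^s$ (left) or $|Z|^s/\|Z\|_s^s$ (right), transposed if the weight is.

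Explicitly, the singular value decomposition reads
$$\mathcal Z(X)=\sum_iz_iU_i\langle X_i,X\rangle\quad(q\le2),\qquad \mathcal Z(X)=\sum_iz_iU_iXU_i'^\dagger\quad(q>2),$$
with orthonormal families of operators. Put $U_i'=U_i^\dagger$ in the first case. The marginals of $\sigma_1$ and $\sigma_2$ are then
$$\tau_1=\|Z\|_s^{-s}\sum_iz_i^sU_iU_i^\dagger,\qquad \tau_2=\|Z\|_s^{-s}\sum_iz_i^sU_i'U_i'^\dagger .$$

**Lemma 3.** *Fix $q$ and $\theta$.*

1. *The infimum and the maximum in $\Phi_{q,\theta}$ can be exchanged.*
2. *For a product of channels with fixed product output weights, $\max_{\rho_1,\rho_2}\|\mathcal Z\|_{[q]}$ is multiplicative. With fixed product input weights, so is $\inf_{\sigma_1,\sigma_2}\|\mathcal Z\|_{[q]}$.*
3. *For each $\eta>0$ there are weights with $\|\mathcal Z\|_{[q]}^q\ge2^{\Phi_{q,\theta}}$ and $\tau_j\le2^\eta\sigma_j$ for $j=1,2$.*
4. *If all four weights are positive definite and equal their marginals, then $\|\mathcal Z\|_{[q]}^q=2^{\Phi_{q,\theta}}$.*

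The proof is in Section S1 of the Supplemental Material.

### 2.2 Bounding the Dimension from Above

Truncation followed by a Gaussian width estimate is also the pattern of Singh's converse [7]. Here the truncation error must be exponentially small, and we choose a different truncation level for each block.

**Proposition 4.** *For all $q>0$ and integers $n,k\ge1$, there is a space $V$ of Hermitian operators with $\dim V\lesssim k$ such that*
$$\operatorname{dist}(\mathcal M^\dagger(Q),V)\lesssim(2^{n\Phi_q}/k)^{1/q}\,\|Q\|\quad\text{for all Hermitian }Q.$$

**Proof.** Assume $\|Q\|\le1$ and put $\Lambda=2^{n\Phi_q/q}$. Choose $\theta,\sigma_1,\sigma_2$ with $\max_{\rho_1,\rho_2}\|\mathcal Z\|_{[q]}^n\le2\Lambda$. By Lemma 3(2), the map $\mathcal M$ with output weights $\sigma_j^{\otimes n}$ and both input weights $\omega$ has norm at most $2\Lambda$.

By (F3) and operator monotonicity, $\|\omega^{-c}(\sigma_j^{\otimes n})^c\|\lesssim1$ for $c\in[0,\frac12]$. So the norm remains $\lesssim\Lambda$ when all four weights are $\omega$.

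Let $P_1,P_2,\Pi_1,\Pi_2$ be eigenprojectors of $\omega$ with eigenvalues $a_1,a_2,b_1,b_2$, and put $b=\max\{b_1,b_2\}$. The block $\mathcal B(X)=\Pi_1\mathcal M(P_1XP_2)\Pi_2$ satisfies
$$\|\mathcal B\|_{[q]}\lesssim\Lambda\,a_1^{1/\bar q-1/2}\,a_2^{-1/2}\,b^{1/\bar q}. \tag{3}$$
There are polynomially many blocks, and they sum to $\mathcal M$. Exchanging the indices 1 and 2 replaces $\mathcal B^\dagger(Q)$ by its adjoint. It therefore suffices to treat blocks with $a_1\le a_2$ and then take Hermitian parts. For each such block we approximate $\mathcal B^\dagger(Q)$ within $\lesssim\Lambda k^{-1/q}$, using a real space of dimension at most $3k$.

*Two estimates.* Let $\mathcal T$ be permutation-covariant, with $\mathcal T(X)=\Pi_1\mathcal T(P_1XP_2)\Pi_2$. By (F3),
$$\|X\|\lesssim a_j\operatorname{Tr}X\quad\text{for permutation-invariant }X\ge0\text{ supported on }P_j. \tag{4}$$

Write $\mathcal T(X)=\sum_it_iA_iXB_i^\dagger$ using the singular value decomposition of $J_{\mathcal T}$. The operators $\sum_it_iA_i^\dagger A_i$ and $\sum_it_iB_i^\dagger B_i$ are transposed partial traces of $|J_{\mathcal T}^\dagger|$ and $|J_{\mathcal T}|$, so (4) applies to them. The Cauchy–Schwarz inequality gives
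$$\|\mathcal T^\dagger(Q)\|=\Big\|\sum_it_iA_i^\dagger QB_i\Big\|\lesssim\sqrt{a_1a_2}\,\|J_{\mathcal T}\|_1. \tag{5}$$

Next, let $G$ be a matrix whose entries have independent standard Gaussian real and imaginary parts. The two variance matrices of $\mathcal T^\dagger(G)$ are permutation-invariant, are supported on $P_1$ and $P_2$, and have trace $2\|J_{\mathcal T}\|_2^2$. By (4) and (F1), $\mathbb E\|\mathcal T^\dagger(G)\|\lesssim\sqrt{a_2}\,\|J_{\mathcal T}\|_2$.

Since $\operatorname{rank}\Pi_j\le1/b_j$, we have $\|\Pi_1Q\Pi_2\|_2\le b^{-1/2}$. Thus (F2) gives a space $V_{\mathcal T}$ of dimension at most $k$, independent of $Q$, with
$$\operatorname{dist}(\mathcal T^\dagger(Q),V_{\mathcal T})\lesssim\sqrt{\frac{a_2}{bk}}\;\|J_{\mathcal T}\|_2. \tag{6}$$

*Truncation.* For a real number $h>0$, write $\mathcal B=\mathcal B_++\mathcal B_-$, where $\mathcal B_+$ keeps the singular values of the matrix in (2) that exceed $h^{-1/s}\|\mathcal B\|_{[q]}$. There are at most $h$ of these. Both parts inherit the covariance and supports of $\mathcal B$. Since $s\le2$,
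$$\|J_{\mathcal B_-}\|_2\le h^{1/2-1/s}\|\mathcal B\|_{[q]}. \tag{7}$$

* Case 1: $q\le2$. Take $h=k$. The range of $\mathcal B_+^\dagger$ has real dimension at most $2k$. By (3), (6) and (7), $\mathcal B_-^\dagger(Q)$ is within $\lesssim\Lambda k^{-1/q}$ of $V_{\mathcal B_-}$.
* Case 2: $q>2$. Take $h=1/(a_1bk)$. Hölder's inequality gives $\|J_{\mathcal B_+}\|_1\le h^{1/q}\|\mathcal B\|_{[q]}$, so (3) and (5) give $\|\mathcal B_+^\dagger(Q)\|\lesssim\Lambda(ha_1b)^{1/q}$. By (3), (6) and (7), the error for $\mathcal B_-$ is $\lesssim\Lambda k^{-1/2}(ha_1b)^{1/q-1/2}$. Both bounds equal $\Lambda k^{-1/q}$. ∎

**Proof of Theorem 2(a).** Choose $k\lesssim\gamma^q2^{n\Phi_q}$ so that the error in Proposition 4 is at most $\varepsilon\|Q\|/\gamma$, and apply Lemma 1. ∎

### 2.3 Constructing Affordable Observables

A *frame* of size $k$ for $\mathcal M$ consists of operators $Y_1,\dots,Y_k$, a state $\rho$ and numbers $\gamma_1,\gamma_2>0$ with the following properties. Writing $Y_x=\sum_ix_iY_i$,
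$$\|\mathcal M^\dagger(Y_x)\rho^{1/2}\|_2\ge|x|\ \ (x\in\mathbb C^k),\qquad \frac1k\sum_iY_iY_i^\dagger\le\gamma_1^2I,\qquad \frac1k\sum_iY_i^\dagger Y_i\le\gamma_2^2I .$$
Its *cost* is $\gamma=\max\{\gamma_1,\gamma_2\}$. The Schwarz inequality for $\mathcal M^\dagger$ gives $\gamma_2\ge1$. The first condition says that a Gram matrix is at least $I$. Hence a tensor product of frames is a frame, and $k,\gamma_1,\gamma_2$ multiply.

**Lemma 5.** *Suppose $\mathcal M$ has a frame of size $k$ and cost $\gamma$, and put $\Gamma=\gamma\sqrt{\log(2D)}$. Then, for a constant $C_\varepsilon$ depending only on $\varepsilon$,*
$$d_{\rm s}(\mathcal M,C_\varepsilon\Gamma)\ge\frac{k}{C_\varepsilon\log(2\Gamma)}.$$

**Proof.** Let $\mu$ be the standard Gaussian measure on $\mathbb R^k$, and put $G=k^{-1/2}Y_g$. By (F1), $\mu\{\|G\|\le T\}\ge\frac12$ for $T=C\Gamma\ge1$. Let $\|X\|_{\rm h}$ be the larger of the norms of $(X+X^\dagger)/2$ and $(X-X^\dagger)/2i$. Set
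$$K_t=\{g:\ \|G\|\le T,\ \|\mathcal M^\dagger(G)\|_{\rm h}\le t\}.$$
The frame condition gives $2\|\mathcal M^\dagger(G)\|_{\rm h}\ge|g|/\sqrt k$. Using the Chernoff bound,
$$\mu(K_T)\ge\tfrac12,\qquad \mu(K_{1/8})\le\mu\{|g|^2\le k/16\}\le2^{-k}. \tag{8}$$

Let $V$ attain $d_{\rm s}(\mathcal M,16T/\varepsilon)$, and put $V'=V+\mathbb RI$. Fix $t\ge1/8$. Consider $O=\mathcal M^\dagger(Q)$ with $Q$ Hermitian, $\|Q\|\le T$ and $\|O\|\le t$. We claim that $\operatorname{dist}(O,V')\le\varepsilon t$.

Subtract the midpoint $c$ of the extreme eigenvalues of $O$ to get $O_0=\mathcal M^\dagger(Q-cI)$. Here $\|O_0\|\le t$ and $\|Q-cI\|\le2T$. If $\|O_0\|\le\varepsilon t$, the claim is immediate. Otherwise Lemma 1 gives $\gamma_{O_0}(\mathcal M)\le2T/(\varepsilon t)\le16T/\varepsilon$, and the claim follows from the choice of $V$.

Put $\kappa=(1+\varepsilon)/2$ and $A=1+8/(1-\varepsilon)$. The ball of radius $2t$ in $V'$ has a net of radius $(1-\varepsilon)t/2$ with at most $A^{\dim V'}$ points. Apply the claim to both Hermitian parts of $\mathcal M^\dagger(G)$. It follows that $K_t$ is covered by at most $A^{2\dim V'}$ convex sets of the form
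$$S=\{g:\ \|G\|\le T,\ \|\mathcal M^\dagger(G)-X\|_{\rm h}\le\kappa t\}.$$
Each satisfies $\frac12(S-S)\subseteq K_{\kappa t}$. Since $\mu$ is symmetric and log-concave, $\mu(S)\le\mu(K_{\kappa t})$, as in Anderson's inequality. Therefore
$$\mu(K_t)\le A^{2\dim V'}\mu(K_{\kappa t}).$$
Iterate from $t=T$ until $t\le1/8$ and compare with (8). This gives $k-1\le2\dim V'\,\lceil\log(8T)/\log(1/\kappa)\rceil\log A$. The lemma follows because $1\le\dim V'\le2\dim V$. ∎

Let $\mathcal F$ be the closure of the set of pairs $(\frac1n\log\gamma,\frac1n\log k)$, over all $n$ and all frames. Tensor products make $\mathcal F$ convex, and the trivial frame $Y_1=I$ gives $(0,0)\in\mathcal F$. So
$$F(r)=\sup\{y:(r,y)\in\mathcal F\}\le2\log d$$
is concave and nondecreasing on $[0,\infty)$, and continuous for $r>0$.

Apply Lemma 5 to tensor powers of a frame with cost rate below $r$, padded with trivial frames. Together with Theorem 2(a), this gives, for $r>0$,
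$$F(r)\le\liminf_n\tfrac1n\log d_{\rm s}(\mathcal M,2^{nr})\le\limsup_n\tfrac1n\log d_{\rm s}(\mathcal M,2^{nr})\le R(r). \tag{9}$$
In particular $F^*(q):=\sup_{r\ge0}\{F(r)-qr\}\le\Phi_q$. Two preparations are needed for the reverse inequality.

*Time sharing.* If $\mathcal C\subseteq\mathbb R^2$ is nonempty and has convex closure, then separating it from an open quadrant gives
$$\sup_{y\in\mathcal C}\min\{y_1,y_2\}=\inf_{\theta\in[0,1]}\sup_{y\in\mathcal C}\{\theta y_1+(1-\theta)y_2\}. \tag{10}$$

*One singular value.* Take weights from Lemma 3(3). The matrix $Z^{\otimes n}$ has at most $(n+1)^{d^2}$ distinct singular values. Hence one of them, $z$, has a multiplicity $h$ with $hz^s\gtrsim\|Z\|_s^{sn}$. Number its singular vectors $1,\dots,h$. Since $\tau_j^{\otimes n}\le2^{n\eta}\sigma_j^{\otimes n}$,
$$\sum_{i\le h}U_iU_i^\dagger\lesssim2^{n\eta}h\,\sigma_1^{\otimes n},\qquad \sum_{i\le h}U_i'U_i'^\dagger\lesssim2^{n\eta}h\,\sigma_2^{\otimes n}. \tag{11}$$
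When using these weights, we write $\Pi_j$ for an eigenprojector of $\sigma_j^{\otimes n}$, with eigenvalue $b_j$. Likewise $P_j$ is an eigenprojector of $\rho_j^{\otimes n}$, with eigenvalue $a_j$.

**Proposition 6.** *For every channel and $0<q\le2$, we have $F^*(q)=\Phi_q$.*

**Proof.** Put $\delta=(n+1)^{-2d}$. Some pair $\Pi_1,\Pi_2$ satisfies $\sum_{i\le h}\|\Pi_1U_i\Pi_2\|_2^2\ge\delta h$. The Gram matrix of the operators $Y_i=\Pi_1U_i\Pi_2$ is at most $I$, so it has $k\ge\delta h/2$ eigenvalues that are at least $\delta/2$.

Rotate the $U_i$ and $X_i$ by a common unitary so that this Gram matrix is diagonal, and keep those $k$ indices. With $\rho=\rho_2^{\otimes n}$,
$$|x|\,\|\mathcal M^\dagger(Y_x)\rho^{1/2}\|_2\ge|\langle Y_x,\mathcal M(X_x\rho^{1/2})\rangle|=z\,b_1^{\theta/2}b_2^{(1-\theta)/2}\,\|Y_x\|_2^2 ,$$
and $\|Y_x\|_2^2\ge\delta|x|^2/2$. Rescaling the $Y_i$ and using (11) gives a frame with $\gamma_j^2\lesssim2^{n\eta}b_j/(z^2b_1^\theta b_2^{1-\theta})$. Consequently
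$$k\,(\gamma_1^\theta\gamma_2^{1-\theta})^{-q}\gtrsim2^{-n\eta}hz^q\gtrsim2^{n(\Phi_q-\eta)}.$$
This holds for every $\theta$, $\eta$ and $n$. Now apply (10) to the pairs $y_j=\frac1n\log(k\gamma_j^{-q})$. ∎

For $q>2$ we pass through an intermediate object. A *test* for $\mathcal M$ consists of a map $\mathcal L(X)=\sum_\nu L_\nu XL_\nu'^\dagger$ with at most $D^2$ terms, projectors $P_1,P_2$ of ranks $D_1,D_2$, and numbers $\beta_1,\beta_2$, such that:

* $L_\nu=L_\nu P_1$ and $L'_\nu=L'_\nu P_2$;
* the Gram matrices of $(L_\nu)$ and of $(L'_\nu)$ are at most $I$;
* $\sum_\nu L_\nu L_\nu^\dagger\le\beta_1I$ and $\sum_\nu L'_\nu L_\nu'^\dagger\le\beta_2I$;
* the overlap $p=|\langle\mathcal M,\mathcal L\rangle|/\sqrt{D_1D_2}$ is positive.

Put $\beta=\max\{\beta_1,\beta_2\}$. We have $p\le1$, because $\|J_{\mathcal L}\|\le1$ and $\|(P_1^T\otimes I)J_{\mathcal M}(P_2^T\otimes I)\|_1\le\sqrt{D_1D_2}$. The parameters $D_j,\beta_j,p$ multiply under tensor products.

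**Lemma 7.** *Given a test, put $m=\lceil1/\beta\rceil$, $N=mD_1$ and $\ell=\log(2mD)$. Then $\mathcal M$ has a frame of some size $k\le N$ whose cost satisfies*
$$\gamma^2\le C\ell^3\,\frac{\max\{1,\beta\}^2}{p^2}\,\frac kN .$$

The proof is in Section S2. It uses a random input subspace, in the spirit of [5].

**Lemma 8.** *For each $\eta>0$ and all large $n$ there is a test with*
$$p\gtrsim1,\qquad D_1/\beta\gtrsim2^{n(C_E-3\eta)},\qquad d^{-n}\le\beta\le2^{n(\log d-C_E+2\eta)}.$$

**Proof.** Let $\rho$ attain $C_E$, and put $\sigma=\mathcal N(\rho)$ and $\chi=\chi_\rho$. Let $T_\rho,T_\sigma,T_\chi$ be the $\eta$-typical projectors of their tensor powers. Let $\mathcal U(X)=\sum_\nu U_\nu XU_\nu^\dagger$, with orthonormal $U_\nu$, have Choi matrix $T_\chi$. Taking a partial trace of $T_\chi\le2^{n(H(\chi)+\eta)}\chi^{\otimes n}$ gives
$$\sum_\nu U_\nu U_\nu^\dagger\le2^{n(H(\chi)+\eta)}\sigma^{\otimes n}.$$

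Let $P_1,P_2\le T_\rho$ be eigenprojectors of $\rho^{\otimes n}$ with eigenvalues $a_1,a_2$. The map $\mathcal L(X)=T_\sigma\mathcal U(P_1XP_2)T_\sigma$ meets the first three conditions of a test, with
$$\beta_1=\beta_2=2^{n(H(\chi)-H(\sigma)+2\eta)}.$$
This value lies in the stated range. With $T=T_\rho^T\otimes T_\sigma$, typicality gives
$$\sum_{P_1,P_2}\sqrt{a_1a_2}\,\langle\mathcal M,\mathcal L\rangle=\operatorname{Tr}[\chi^{\otimes n}TT_\chi T]\to1 .$$
So some pair has $p\sqrt{a_1D_1}\sqrt{a_2D_2}\gtrsim1$. Each of the three factors is at most $1$. Hence $p\gtrsim1$ and $D_1\gtrsim1/a_1\ge2^{n(H(\rho)-\eta)}$. ∎

**Proposition 9.** *If $C_E\ge\log d$ and $q>2$, then $F^*(q)=\Phi_q\ge C_E$.*

**Proof.** In the setting of (11), put $\mathcal U(X)=\sum_{i\le h}U_iXU_i'^\dagger$, so that $\langle\mathcal Z^{\otimes n},\mathcal U\rangle=hz$. The map $\mathcal U$ is a sum of polynomially many blocks $\mathcal L(X)=\Pi_1\mathcal U(P_1XP_2)\Pi_2$. One of them therefore satisfies
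$$hz\lesssim|\langle\mathcal Z^{\otimes n},\mathcal L\rangle|=a_1^{1/2-1/q}a_2^{1/2}\,(b_1^\theta b_2^{1-\theta})^{-1/q}\,|\langle\mathcal M,\mathcal L\rangle| .$$
By (11), this block is a test with $\beta_j\lesssim2^{n\eta}hb_j$. Since $a_j\le1/D_j$, we obtain
$$\frac{D_1p^q}{\beta_1^\theta\beta_2^{1-\theta}}\gtrsim2^{-n\eta}h^{q-1}z^q=2^{-n\eta}(hz^s)^{q-1}\gtrsim2^{n(\Phi_q-\eta)}.$$

Let $\Psi=\max\{\Phi_q,C_E\}$. Apply (10) to the pairs $y_j=\frac1n\log(D_1p^q/\beta_j)$, and use Lemma 8. For each $\eta>0$ this gives a test, on some number $n$ of copies, with $D_1p^q/\beta\ge2^{n(\Psi-\eta)}$. Because $D_1\le d^n$, $p\le1$ and $\Psi\ge\log d$, this test has $\beta\le2^{n\eta}$.

Since $q>2$ and $k\le N$, any frame from Lemma 7 satisfies
$$k\gamma^{-q}\ge\frac{D_1p^q}{\beta}\,\big(C\ell^3\max\{1,\beta\}^2\big)^{-q/2}.$$
Apply this to large tensor powers of our test, for which $\ell$ grows only linearly. We get $F^*(q)\ge\Psi-(1+q)\eta$. Let $\eta\to0$ and recall that $F^*(q)\le\Phi_q$. ∎

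**Proof of Theorem 2(b).** By (9), it suffices to show $F(r)\ge R(r)$. Let $q\ge0$ be a supergradient of $F$ at $r$, so that $F(r)=qr+F^*(q)$.

If $0<q\le2$, use Proposition 6. If $q=0$, then $F(r)\ge F^*(q')\ge R(r)-q'r$ for all $q'\in(0,2]$, and we let $q'\to0$. If $q>2$ and $C_E\ge\log d$, use Proposition 9.

It remains to exclude $q>2$ when $r>r_c$. Choose $q_0\in(0,2)$ with $\Phi_{q_0}-(2-q_0)r<\Phi_2$. If $q>2$, then $F(r')-2r'\le F(r)-2r$ for all $r'\le r$. Proposition 6 and (9) then give
$$\Phi_2=\sup_{r'\ge r}\{F(r')-2r'\}\le\Phi_{q_0}-(2-q_0)r<\Phi_2,$$
a contradiction. ∎

### 2.4 Quantifying Destructivity at a Given Cost

Define $\zeta_q(\mathcal N)=2\log d-\Phi_q(\mathcal N)$. The next result shows that this family extends the shadow destructivity.

**Proposition 10.**

1. *(Additivity.) For fixed $q$ and $\theta$, $\Phi_{q,\theta}$ is additive under tensor products of channels.*
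2. *(Pauli noise.) Suppose $\mathcal N$ applies the Pauli or Weyl operator $P$ with probability $\pi_P$, and write $\mathcal N(P)=\lambda_PP$. With $H_s$ the Rényi entropy, for every $\theta$,*
$$\Phi_{q,\theta}=\begin{cases}\log\sum_P|\lambda_P|^q,&q\le2,\\ 2\log d-H_{q/(q-1)}(\pi),&q\ge2.\end{cases} \tag{12}$$
3. *(Interpolation.) For every channel, $\Phi_q$ is convex and nonincreasing in $q$. It tends to $\log d_{\rm s}(\mathcal N)$ as $q\to0$, and to $C_E$ as $q\to\infty$.*

**Proof.** (1) Product output weights and Lemma 3(2) give subadditivity. After exchanging the optimizations by Lemma 3(1), product input weights give superadditivity.

(2) Take all weights equal to $I/d$. The singular vectors can be chosen proportional to unitaries, so all marginals equal $I/d$ and Lemma 3(4) applies. The singular values of $M_{\mathcal N}$ are $|\lambda_P|$, and those of $J_{\mathcal N}$ are $d\pi_P$. This gives (12).

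(3) By (1) and (2), tensoring with ${\rm id}_d$ adds $2\log d$ to $\Phi_q$. It does the same to $C_E$, so Propositions 6 and 9 both apply to $\mathcal N\otimes{\rm id}_d$. Since $F^*$ is convex and nonincreasing, so is $\Phi_q(\mathcal N)$. Proposition 9 also gives $\Phi_q(\mathcal N)\ge C_E(\mathcal N)$.

For $q>2$, take $\theta=1$, $\alpha=q/(q-2)$ and $A=(\rho_1^T)^{1/2-1/q}\otimes\sigma_1^{-1/q}$. Hölder's inequality gives
$$\|J_{\mathcal Z}\|_s\le\|AJ_{\mathcal N}^{1/2}\|_{2\alpha}\;\|J_{\mathcal N}^{1/2}((\rho_2^T)^{1/2}\otimes I)\|_2=\|AJ_{\mathcal N}A\|_\alpha^{1/2}.$$
Hence $\Phi_q\le\widetilde I_\alpha$, which tends to $C_E$ by (F5).

For $q\le2$, choosing $\rho_2=I/d$ for the lower bound and $\sigma_j=I/d$ for the upper bound gives
$$d^{-q/2}\|M_{\mathcal N}\|_q^q\le2^{\Phi_q}\le d_{\rm s}(\mathcal N)\,(\sqrt d\,\|M_{\mathcal N}\|)^q .$$
Both sides tend to $\operatorname{rank}M_{\mathcal N}=d_{\rm s}(\mathcal N)$ as $q\to0$. ∎

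**Proof of Theorem 2(c).** The upper bound follows from part (a) by letting $q\to\infty$.

For the lower bound, take $\eta$ small enough that $\beta\le1$ in Lemma 8. Lemma 7 gives a frame with $k\le N$ and $1\le\gamma^2\lesssim k/N$. Hence $\gamma\lesssim1$ and $k\gtrsim N\gtrsim2^{n(C_E-3\eta)}$. The implied polynomials do not depend on $\eta$. Apply Lemma 5 and let $\eta\to0$. ∎

An idle noiseless system leaves both $\zeta$ and $\zeta_q$ unchanged. Applying Theorem 2(b) to $\mathcal N\otimes{\rm id}_d$ therefore gives a statement with no condition on the noise.

**Corollary 11.** *For every channel $\mathcal N$ and every $r>0$,*
$$\lim_{n\to\infty}\frac1n\log\frac{d^{4n}}{d_{\rm s}\big((\mathcal N\otimes{\rm id}_d)^{\otimes n},2^{nr}\big)}=\sup_{q>0}\{\zeta_q(\mathcal N)-qr\}.$$
*The right side tends to $\zeta(\mathcal N)$ as $r\to\infty$, and to $2\log d-C_E$ as $r\to0$.*

### 2.5 Case Study and Applications in Error Mitigation

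For Pauli noise, $C_E=2\log d-H(\pi)$. If $H(\pi)<\log d$, a sufficiently large polynomial budget gives dimension $d^{2n}2^{-nH(\pi)+o(n)}$. The destructivity at polynomial cost is then the entropy of the error.

Consider qubit depolarizing noise of strength $0.1$, the level used in the numerical study of [1]. A Pauli string of weight $w$ costs $0.9^{-w}$ [1]. The table compares the exponent given by (12) with the exponent obtained by counting affordable Pauli strings.

| Cost rate $r$ | $0^+$ | 0.0365 | 0.0979 | 0.1077 | 0.1140 |
|---|---|---|---|---|---|
| All observables, $R(r)$ | 1.50 | 1.80 | 1.97 | 1.99 | 2.00 |
| Pauli strings only | 0 | 1.18 | 1.96 | 1.99 | 2.00 |

A polynomial budget buys only $2^{O(\log^2n)}$ Pauli strings. For a large enough polynomial, the affordable observables nevertheless have effective dimension about $2^{1.5n}$.

**Remark 1** (The threshold is sharp for qubits). We adapt Singh's transposition argument [7]. Let $\mathcal N$ and $\mathcal N'$ have Pauli probabilities
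$$\pi=(0,\,2\delta,\,\tfrac12-\delta,\,\tfrac12-\delta),\qquad \pi'=(\tfrac12,\,\tfrac12-2\delta,\,\delta,\,\delta).$$
Then $\lambda'_P=-\lambda_P$ for $P\ne I$, so $\mathcal N'$ is $\mathcal N$ followed by transposition and conjugation with Pauli $Y$. The adjoints of their tensor powers therefore map the Hermitian unit ball onto the same set.

By Proposition 4 and Lemma 1, the exponent for $\mathcal N$ is at most $R_{\mathcal N'}(r)$. Moreover $H(\pi')-H(\pi)=2\delta+O(\delta^2)$. For small $\delta>0$, Proposition 10 thus gives $R_{\mathcal N'}(r)<R_{\mathcal N}(r)$ at all sufficiently small $r>0$. The formula of Theorem 2(b) fails for $\mathcal N$, although $C_E(\mathcal N)\to\log2$ as $\delta\to0$.

**Remark 2** ($\Phi_q$ is not the sandwiched Rényi information). Formula (12) suggests that $\Phi_q=\widetilde I_{q/(q-1)}$ for $q\ge2$. This fails in general. On $\mathbb C^{m+1}$, put
$$|\phi\rangle=m^{-1/2}\sum_{y=1}^m|y\rangle,\qquad K=m^{-1/4}I+(1-m^{-1/4})|\phi\rangle\langle\phi| .$$
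Let $\mathcal N$ be the measurement channel with effects $E_y=K|y\rangle\langle y|K$ for $y\ge1$, and $E_0=I-\sum_{y\ge1}E_y$. The operators $m^{3/4}|y\rangle\langle y|$ for $y\ge1$, with the state $|\phi\rangle\langle\phi|$, form a frame of size $m$ and cost $m^{1/4}$. Hence $\Phi_2\ge\frac12\log m$.

On the other hand, for every state $\rho$ and $y\ge1$,
$$\operatorname{Tr}[(\rho^{1/2}E_y)^2]=\big|\rho^{1/4}K|y\rangle\big|^4\le8\big(m^{-1}\langle y|\rho|y\rangle+m^{-2}\big).$$
Taking $\sigma=\operatorname{diag}(\frac12,\frac1{2m},\dots,\frac1{2m})$ in (F5) gives $\widetilde I_2\le\log34$ for all $m$.

## 3 Conclusions

Effective shadow dimension and retrieving cost are joined by a single-letter trade-off. The shadow destructivity is its high-cost limit, and the entanglement-assisted capacity determines its low-cost limit, although retrieval uses neither an encoder nor shared entanglement.

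We proved that the trade-off is exact when $C_E\ge\log d$, which covers every channel accompanied by a noiseless system of equal size, and when $r>r_c$. We have not determined the exponent when $C_E<\log d$ and $r\le r_c$. Remark 1 shows that a different formula is needed for some of these channels. Our lower bounds also do not provide efficient measurements, or a linear space of the stated dimension in which every observable is affordable.

# Supplemental Material

## S1 Optimizing the Weights

**Proof of Lemma 3.** Put $f=\|Z\|_s^s$.

*Minimax.* The input exponents are $\frac12-\frac1{\bar q}$ and $\frac12$, and $s$ times their sum is at most $1$. By (F4), $f$ is jointly concave in the input weights.

For $q>2$, (F4) also gives joint convexity in the output weights. For $q\le2$, write $f=\|\Omega^{-1/2}K\|_s^s$ with $\Omega=\sigma_1^\theta\otimes(\sigma_2^T)^{1-\theta}$. This function of $\Omega$ is nonincreasing, and it is convex by (F4). Since $\Omega$ is jointly operator concave in $(\sigma_1,\sigma_2)$ [18], $f$ is again jointly convex. Sion's minimax theorem proves (1).

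*Derivatives.* Consider one weight $\xi>0$, with exponent $c\ne0$ and marginal $\tau$. Up to adjoints, transposes and the order of the factors, $Z=(\xi^c\otimes I)K$. The rank of $Z$ does not depend on $\xi$, so $f$ is smooth in the positive definite weights.

For a Hermitian direction $\Delta$, put $E=\frac12\xi^{-c}(\partial_\Delta\xi^{2c})\xi^{-c}$. Differentiating $f=\operatorname{Tr}[(K^\dagger(\xi^{2c}\otimes I)K)^{s/2}]$, and working in an eigenbasis of $\xi$, gives
$$\partial_\Delta\ln\|Z\|_s=\operatorname{Tr}[\tau E],\qquad \operatorname{Tr}[\xi E]=c\operatorname{Tr}\Delta,\qquad \operatorname{Tr}E=c\,\partial_\Delta\ln\det\xi. \tag{S1}$$
The map $\Delta\mapsto E$ is a linear bijection of the Hermitian matrices. Also $E/c\ge0$ whenever $\Delta\ge0$, because $t^{2c}/c$ is operator monotone for $0<|c|\le\frac12$.

*Balanced weights are nearly optimal.* For $\kappa\ge1$, call a weight $\xi>0$ *$\kappa$-balanced* if $\tau\le\kappa\xi$. For such a weight and any state $\xi'$, (S1) gives
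$$c^{-1}\,\partial_{\xi'-\xi}\ln\|Z\|_s\le\kappa-1 .$$
For both the input pair and the output pair, $s$ times the sum of the absolute exponents is at most $1$. The tangent inequalities for $f$ therefore give two statements:

* If both input weights are $\kappa$-balanced, no change of them raises $f$ above $\kappa f$.
* If both output weights are $\kappa$-balanced, no change of them lowers $f$ below $(2-\kappa)f$.

Taking $\kappa=1$ proves (4).

*Balanced weights exist.* Fix one pair of weights, and suppose $Z$ does not vanish identically as the other pair varies. For $\delta>0$, consider
$$\ln\|Z\|_s+\delta\sum_\xi c\ln\det\xi ,$$
where the sum runs over the varying weights with nonzero exponent $c$.

For the input pair, this tends to $-\infty$ at the boundary, so it has a positive definite maximizer. For the output pair, $\|Z\|_s$ is at least its positive value without output weights. The expression then tends to $+\infty$ at the boundary, so it has a positive definite minimizer.

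At either optimizer, (S1) shows that $\operatorname{Tr}[(\tau+\delta I)E]=0$ whenever $\operatorname{Tr}[\xi E]=0$. Hence
$$\tau+\delta I=(1+\delta d)\,\xi .$$
A weight with exponent zero does not affect $Z$, and we choose it to satisfy the same identity. Thus $\kappa$-balanced pairs exist for every $\kappa>1$.

*Conclusion.* Marginals multiply under tensor products, so a product of two $\kappa$-balanced weights is $\kappa^2$-balanced. Letting $\kappa\downarrow1$ in the two statements above proves (2), the case $Z=0$ being trivial. For (3), take input weights attaining the maximum in the exchanged problem, and choose $2^\eta$-balanced output weights for them. ∎

## S2 From Tests to Frames

**Proof of Lemma 7.** Let $|e_1\rangle,\dots,|e_{D_1}\rangle$ be an orthonormal basis of the range of $P_1$. Let $|v_1\rangle,\dots,|v_m\rangle$ have independent standard Gaussian coordinates in an orthonormal basis of the range of $P_2$. Define
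$$Y_{ij}=\mathcal L(|e_i\rangle\langle v_j|),\qquad W=\sum_j|v_j\rangle\langle j|,\qquad B_j=\sum_\nu L'_\nu|v_j\rangle\langle\nu| .$$
There are $N$ operators $Y_{ij}$, and $\mathbb E\|W\|_2^2=mD_2$.

*Size of the operators.* The Gram matrix of $(L_\nu)$ is at most $I$, so
$$\sum_{ij}Y_{ij}^\dagger Y_{ij}=\sum_jB_j\,[\langle L_\nu,L_{\nu'}\rangle]_{\nu\nu'}\,B_j^\dagger\le\sum_jB_jB_j^\dagger .$$
In the other order,
$$\sum_{ij}Y_{ij}Y_{ij}^\dagger=\sum_{\nu\nu'}\Big(\sum_jB_j^\dagger B_j\Big)_{\nu\nu'}L_\nu L_{\nu'}^\dagger\le\beta\,\Big\|\sum_jB_j^\dagger B_j\Big\|\,I .$$
Both sums therefore have norm at most
$$\Xi=\Big\|\sum_jB_jB_j^\dagger\Big\|+\beta\,\Big\|\sum_jB_j^\dagger B_j\Big\| .$$
The test conditions give $\mathbb EB_jB_j^\dagger\le\beta I$ and $\mathbb EB_j^\dagger B_j\le I$. Apply (F1) to the block row and the block column formed by $B_1,\dots,B_m$. With $\bar\beta=\max\{1,\beta\}$ we have $m\beta\le2\bar\beta$, and so
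$$\mathbb E\,\Xi\le C\ell\,\big(\max\{m\beta,1\}+\beta\max\{\beta,m\}\big)\le C\ell\bar\beta^2 .$$

*Size of the signal.* Let $S$ be the linear map $x\mapsto\mathcal M^\dagger(Y_x)W$ from $\mathbb C^N$ to the Hilbert–Schmidt space. Put
$$t=\sum_{ij}\langle e_i|\mathcal M^\dagger(Y_{ij})W|j\rangle=\sum_{ij}\big\langle\mathcal M(|e_i\rangle\langle v_j|),\,\mathcal L(|e_i\rangle\langle v_j|)\big\rangle .$$
The operators $|e_i\rangle\langle j|$ are orthonormal, so $\|S\|_1\ge|t|$. Since $\mathcal L(X)=\mathcal L(P_1XP_2)$, we have $\mathbb Et=m\langle\mathcal M,\mathcal L\rangle$. Using the Cauchy–Schwarz inequality for the second estimate,
$$\mathbb E|t|\ge mp\sqrt{D_1D_2},\qquad \mathbb E\big[\|W\|_2\sqrt\Xi\big]\le\bar\beta\sqrt{C\ell\,mD_2}.$$
Hence some realization has $t\ne0$ and
$$\frac{\|W\|_2^2\,\Xi}{|t|^2}\le\frac{C\ell\bar\beta^2}{Np^2}. \tag{S2}$$

*The frame.* Fix this realization, and put $h_N=\sum_{j\le N}1/j\le C\ell$. Since $\|S\|_1\ge|t|$, there is a $k\le N$ whose singular value, the $k$-th largest of $S$, is at least $|t|/(kh_N)$.

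Take the operators $Y_x$ for the first $k$ right singular vectors $x$, and multiply them by $kh_N\|W\|_2/|t|$. They satisfy the first frame condition with $\rho=WW^\dagger/\|W\|_2^2$.

The sums $\sum YY^\dagger$ and $\sum Y^\dagger Y$ are unchanged by a unitary change of basis in $\mathbb C^N$, and they decrease when operators are discarded. We may therefore take
$$\gamma_1^2=\gamma_2^2=k\,h_N^2\,\frac{\|W\|_2^2\,\Xi}{|t|^2}\le C\ell^3\,\frac{\bar\beta^2}{p^2}\,\frac kN ,$$
where the last step is (S2). ∎
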